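# Lasso and Uniformly Partially-Rotated Designs: Nearly Tight Sample Bounds under Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a $k$-sparse secret $\beta\in\mathbb R^d$ from a design $X\in\mathbb R^{n\times d}$ and a response $y=X\beta+w$. Buhai showed that if $X$ is *partially-rotated* with respect to $\operatorname{supp}(\beta)$, then $O(k\log d/\lambda)$ samples suffice for Lasso, where $\lambda$ is the smallest eigenvalue of the normalized Gram matrix of the support columns. We ask how far this can be improved. For designs that are partially-rotated at every angle, as Buhai's examples are, polynomial-time noiseless recovery has sample complexity
$$\min\{\,k/\lambda,\ \ k^2\log(e/\lambda)\,\},$$
up to factors polylogarithmic in $d$. The upper bound is unconditional. The lower bound assumes the randomized Exponential Time Hypothesis and takes $d$ and $\log(1/\lambda)$ at most quasi-polynomial in $k$. It also holds for prediction by estimators with sparse output. Thus Lasso is nearly optimal down to $\lambda=1/k$. Below this value the dependence on $1/\lambda$ can be made logarithmic, but it cannot be removed.

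The proof uses lossless expanders to encode 3-SAT in a matrix that satisfies restricted normalized orthogonality of order up to nearly $k^2$, and then turns this matrix into a partially-rotated design. The hard designs are not Haar rotations of a fixed matrix.

## 1 Introduction

In sparse linear regression we observe a design $X\in\mathbb R^{n\times d}$ with columns of norm $\sqrt n$ and a response
$$y=X\beta+w,$$
where $\beta$ is $k$-sparse and $w\sim N(0,\sigma^2I_n)$ is independent of $X$. We want to estimate $\beta$, or to make the prediction error $\frac1n\|X\hat\beta-X\beta\|^2$ small. Exhaustive search has prediction error $O(\sigma^2k\log d/n)$ on every design. The standard guarantees for efficient algorithms degrade when columns are correlated.

**Partial rotation.** Buhai [Buh25] found a semirandom condition under which correlations outside the support are harmless. A random design is *partially-rotated* with respect to $S$ if any fixed combination of the columns in $S$ is very likely to be nearly orthogonal to any fixed combination of the other columns. When $S=\operatorname{supp}(\beta)$, Lasso then has prediction error
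$$O\Big(\frac{\sigma^2k\log d}{\lambda n}\Big),\tag{1}$$
where $\lambda$ is the smallest eigenvalue of $\frac1nX_S^\top X_S$. Without noise, $\ell_1$-minimization recovers $\beta$ once $n\gtrsim k\log d/\lambda$.

The factor $1/\lambda$ remains. One may hope to remove it, because a near-dependence among the support columns should help to locate them when the other columns are uncorrelated with them. We determine when this hope is justified.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\lambda_S(X)$ for the smallest eigenvalue of $\frac1nX_S^\top X_S$. Let $\operatorname{corr}(u,v)=|\langle u,v\rangle|/(\|u\|\|v\|)$, with value $0$ if either vector is zero. For matrices, $\operatorname{corr}(A,B)$ is the maximum of this quantity over the two column spans. Algorithms are given $k$ and $\lambda$ and, as in [ZWJ14], read real inputs to polynomially many bits.

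### 1.1 Main result: the sample complexity of efficient recovery

**Definition 1.1 (Uniform partial rotation).** A random matrix $X\in\mathbb R^{n\times d}$ is *$c$-uniformly partially-rotated* with respect to $S$ if, for all fixed $\alpha,\zeta$ and all $\epsilon>0$,
$$\mathbb P\big(\operatorname{corr}(X_S\alpha,X_{S^c}\zeta)>\epsilon\big)\le2e^{-c\epsilon^2n}.$$

The main theorem of [Buh25] needs such a bound only at $\epsilon=0.01$. Both constructions there, Haar and sub-Gaussian rotation, satisfy it for all $\epsilon$, as the proofs of its Lemmas 1.3 and 1.4 show. Our lower bound applies a fortiori to the original definition.

**Model 1.2.** An *$(n,d,k,\lambda,c)$-instance* consists of a fixed $k$-sparse $\beta\in\mathbb R^d$ with support $S$ and a random $X\in\mathbb R^{n\times d}$ that is $c$-uniformly partially-rotated with respect to $S$. Almost surely, the columns of $X$ have norm $\sqrt n$ and $\lambda_S(X)\ge\lambda$.

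The randomized Exponential Time Hypothesis (rETH) says that, for some $\epsilon>0$, no randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{\epsilon N})$. Put
$$n^*(k,\lambda)=\min\{k/\lambda,\ k^2\log(e/\lambda)\}.$$

**Theorem 1.3 (Main result).** *Assume rETH. There are absolute constants $c,C>0$ such that, for every randomized polynomial-time algorithm, the following holds for infinitely many $k$. Let $\lambda=2^{-j}$ for any integer $0\le j\le k^{\log k}$, and let*
$$k\log^Ck\ \le\ n\ \le\ n^*(k,\lambda)/\log^Ck.\tag{2}$$
*Then there is an $(n,d,k,\lambda,c)$-instance with $\log d\le C\log^8k$ and $\|X\beta\|^2=n$ on which, with probability at least $0.9$:*

1. *the output $\hat\beta$ on the noiseless input $(X,X\beta)$ has $\operatorname{corr}(\hat\beta,\beta)\le C\log k/\sqrt k$;*
2. *if $\hat\beta$ has at most $\min\{n,k^2\}/\log^Ck$ nonzero entries, then $\frac1n\|X\hat\beta-X\beta\|^2\ge0.99$;*
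3. *$\beta$ is the only $k$-sparse vector consistent with the input.*

Item 1 places no restriction on the output, and item 3 shows that the obstruction is computational. An algorithm can add noise to its own input, so items 1 and 2 extend to any fixed noise level. Take $\sigma=1$, $\lambda\ge1/k$ and the largest $n$ in (2). Then item 2 shows that estimators with such sparse output cannot improve (1) by more than a polylogarithmic factor.

The second term of $n^*$ is attained, even with the prediction error of exhaustive search.

**Theorem 1.4 (Matching algorithm).** *For each $c>0$ there are $C>0$ and a polynomial-time algorithm with the following property. Given an $(n,d,k,\lambda,c)$-instance with $n\ge Ck^2\log(2d/\lambda)$, and an upper bound $\sigma>0$ on the noise level, it outputs a $k$-sparse $\hat\beta$ that satisfies, with probability at least $1-3/d$,*
$$\frac1n\|X\hat\beta-X\beta\|^2\le\frac{C\sigma^2k\log d}{n},\qquad\|\hat\beta-\beta\|^2\le\frac{C\sigma^2k\log d}{\lambda n}.$$

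The running time is polynomial in $\log(1/\lambda)$ and $\log(1/\sigma)$, so noiseless data can be decoded to any precision. Using the better of this algorithm and $\ell_1$-minimization, $O(n^*(k,\lambda)\log d)$ samples suffice for noiseless recovery. This matches Theorem 1.3 up to polylogarithmic factors.

### 1.2 Our framework: from restricted normalized orthogonality to partial rotation

A matrix $M$ satisfies $(s,P,\epsilon)$-*restricted normalized orthogonality* (RNO) if $s$-sparse combinations of the columns inside and outside $P$ have correlation at most $\epsilon$. The analysis in [Buh25] passes from partial rotation to RNO. We go in the opposite direction, starting from a hard matrix with RNO at every order.

**Proposition 1.5 (Hard dictionary).** *Let $t$ be large, $q=2^t$, $\nu\in[1/q,1]$ and $s=q/(\nu t^{189})$. From a 3-CNF $\phi$ on $t^9$ variables one can compute, in time $2^{O(t^8)}$, a matrix $M$ with at most $D=2^{8t^8}$ rows and columns and with column norms in $[1/2,1]$. Let $e_0$ be the first coordinate vector. If $\phi$ has exactly one satisfying assignment, then there is a set $P$ of $q$ columns such that:*

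* *(a) $M_P\mathbf 1=\sqrt{\nu q}\,e_0$ and $M_P^\top M_P\succeq\nu I$.*
* *(b) If $T\cap P=\emptyset$, then $\operatorname{corr}(M_P,M_T)\le\sqrt{|T|/s}$.*
* *(c) If $|T\cap P|<t^2$ and $|T|\le s$, then $M_T$ has full column rank and $\operatorname{corr}(e_0,M_T)\le\sqrt{|T|/s}$.*
* *(d) The assignment can be computed in time $\operatorname{poly}(t)$ from any $t^2$ elements of $P$.*

By [Buh25, Proposition 1.10], RNO of order $O(q/\nu)$ would let $\ell_1$-minimization find $P$. The order in (b) misses this by only a polylogarithmic factor.

### 1.3 Discussion: the definition of partial rotation

Partial rotation controls *fixed* coefficient vectors, whereas RNO also controls vectors chosen after seeing $X$. This difference is the source of the factor $\log(1/\lambda)$. It also means that Lemma 1.11 of [Buh25], which derives RNO from partial rotation without an eigenvalue assumption, does not hold as stated. Appendix B gives a counterexample, and a direct argument showing that the main theorem of [Buh25] is unaffected.

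For a Haar rotation of a fixed matrix, our algorithm needs only $O(k^2\log d)$ samples (Remark 7.1). Under rETH, Model 1.2 is therefore strictly harder than its motivating example when $\lambda$ is very small.

We do not prove a lower bound for Haar rotations, or for the prediction error of dense estimators. Nor do we prove Theorem 1.4 under partial rotation at the single value $\epsilon=0.01$.

### 1.4 Related work

The closest lower bounds are those of Buhai, Ding and Tiegel [BDT24] and Kelner, Koehler, Meka and Rohatgi [KKMR24]. They give evidence that about $k^2$ samples are needed, assuming the average-case hardness of sparse PCA with a negative spike. Their columns outside the support are independent Gaussians, and their bounds cover dense predictors. Our support columns have the same geometry as a negative spike. Our bound rests on a worst-case assumption, is nearly tight as a function of $\lambda$, and continues beyond $k^2$.

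For general designs, Zhang, Wainwright and Jordan [ZWJ14] showed that efficient $k$-sparse estimators must pay for a small restricted eigenvalue unless $\mathsf{NP}\subseteq\mathsf{P/poly}$; see also [FKT15, GVV24]. Lin, Mirrokni and Woodruff [LMW26] showed, under a Small-Set Expansion hypothesis, that the output sparsity in sparse least squares must grow almost linearly with the restricted condition number. Like us, they apply a Dirichlet Cheeger inequality to an incidence matrix. Çivril [Çiv17] built hard incoherent dictionaries from smooth and unique label cover. None of these results concerns partially-rotated designs. Chandrasekaran, Meka and Stavropoulos [CMS25] give algorithms for a different semirandom model, with an arbitrary design and a random support.

We borrow several ideas. Subexponential reductions to dense constraint problems appear in [AIM14, DM18], and our triangle argument is modeled on the plane-versus-plane test [RS97]. Our expanders come from [GUV09]. Passing from RNO to partial rotation is analogous to passing from restricted isometries to Johnson–Lindenstrauss maps [KW11]. Our algorithm combines clustering by canonical correlation [BRGZ13] with model-based hard thresholding [BCDH10].

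### 1.5 Organization

Section 2 outlines the proofs. Section 3 proves an ordering lemma, which Section 4 uses to prove Proposition 1.5. Section 5 constructs the designs. Sections 6 and 7 prove Theorems 1.3 and 1.4.

## 2 Techniques

This section is informal and ignores polylogarithmic factors in $d$.

**A planted simplex.** Let the normalized support columns have pairwise inner products about $-(1-\lambda)/k$, and let $y$ point along their sum. Each has correlation about $\sqrt{\lambda/k}$ with $y$ and about $1/k$ with the others. Uniform partial rotation permits spurious correlations of size $1/\sqrt n$. The two signals rise above this level at $n=k/\lambda$ and $n=k^2$.

**Attempt via coherence.** Take a constraint problem on the complete graph with $k$ vertices. Give each label of each vertex a column, arranged so that consistent labels cancel on their common edge. A solution then forms a simplex. A good code makes all inner products about $1/k$, but this controls only combinations of fewer than $k$ columns. We need nearly $k^2$.

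**Reduction to a graph.** We replace the code by a lossless expander. Among any $k^2$ labels, most nonzero entries then share their row with no earlier label of the same vertex. After deleting a few rows and subtracting a matrix of small norm, we are left with the incidence matrix of a graph. A small singular value gives a subgraph of almost full degree, and such a subgraph encodes a satisfying assignment.

**Paying for each column.** Finally, we randomize the design so that a fixed coefficient vector makes substantial use of $j$ dictionary columns with probability at most $e^{-Lj}$. Reaching correlation $\epsilon$ takes $\epsilon^2s$ columns, so we can afford $n=Ls$ rows. Hiding the columns among dummies gives $L=1$. Replacing each column by three nearly dependent ones, with a random dependence, gives $L\approx\log(1/\lambda)$.

## 3 Ordering labels with lossless expanders

Put $R=t^3$, $N=R^3$ and $V=\mathbb F_2^R$. We call the elements of $\mathbb F_q$ *colors* and fix an order on them.

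**Fact 3.1** ([GUV09, Theorem 3.3], with $h=2$). *Let $E$ be an irreducible polynomial of degree $t^2$ over $\mathbb F_q$. For a polynomial $f$ of degree less than $t^2$ and a color $i$, let*
$$\Gamma_i(f)=\big((f^{2^p}\bmod E)(i)\big)_{0\le p<2t}.$$
*Every set $A$ of at most $q^2$ such polynomials satisfies $\sum_i|\Gamma_i(A)|\ge(q-2t(t^2-1))|A|$.*

Identify these polynomials, as an $\mathbb F_2$-vector space, with the linear functionals on $V$. Each $\Gamma_i$ is $\mathbb F_2$-linear with $2t^2$ output bits. It is therefore equivalent to restriction to a subspace $W_i\subseteq V$ of dimension at most $2t^2$. Writing $A[W]$ for the set of restrictions to $W$ of the elements of $A$, we have
$$\sum_i|A[W_i]|\ge(q-2R)|A|\qquad\text{whenever }|A|\le q^2.\tag{3}$$
Moreover, any $t^2$ of the $W_i$ span $V$, since $f$ is determined by $t^2$ of its values.

**Labels.** Identify the variables of $\phi$ with the standard basis tensors of $V^{\otimes3}$, so that assignments are linear functionals on $V^{\otimes3}$. Let $J\le8N^3$ be the number of distinct clauses. Assign one clause to each color, giving each clause at least $q/(2J)$ colors.

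For each variable $e_r\otimes e_{r'}\otimes e_{r''}$ in the clause of color $i$, enlarge $W_i$ by $e_r$. Both properties above are preserved. Define
$$U_i=W_i\otimes V\otimes V+V\otimes W_i\otimes V+V\otimes V\otimes W_i.$$
This space contains the variables of the clause of $i$, and $\dim U_i\le3(2t^2+3)R^2\le7t^8$.

A *label of color $i$* is a linear functional on $U_i$ that satisfies the clause of $i$. Labels of colors $i$ and $j$ *agree* if they coincide on $U_i\cap U_j$. Put $\rho=48N$.

**Lemma 3.2 (Ordering).** *Any set of at most $q^2$ labels of color $i$ can be ordered so that each label coincides with some earlier label*

* *on $U_i\cap U_j\cap U_l$ for at most $\rho q$ pairs of colors $(j,l)$, and*
* *on $U_i\cap U_j$ for at most $\rho$ colors $j$.*

*Proof.* Say that $a\in A$ *collides* under a map $\pi$ if $\pi(a)=\pi(b)$ for some other $b\in A$. We use two observations about a family of $K$ maps.

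(i) If $\sum_\pi|\pi(A)|\ge(K-h)|A|$, then some element collides under at most $2h$ maps. Indeed, at most $2(|A|-|\pi(A)|)$ elements collide under $\pi$.

(ii) Suppose every nonempty subset of $A$ has an element that collides, within that subset, under at most $h$ maps. By repeatedly removing such an element and placing it last, we order $A$ so that each element collides with earlier ones under at most $h$ maps. In particular, $\sum_\pi|\pi(A)|\ge(K-h)|A|$.

By (3) and (i), any nonempty set of at most $q^2$ functionals on $V$ has an element that collides under at most $4R$ of the restrictions to the $W_j$. Now let $A$ be a set of at most $q^2$ tuples of $\ell$ functionals. Choose such an element among the first entries. Among the tuples starting with it, choose such a second entry, and continue.

If the resulting tuple collides with another one, it does so at the first position where they differ. Hence it collides at most $4R\ell$ times, and (ii) gives
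$$\sum_j|A[W_j]|\ge(q-4R\ell)|A|.\tag{4}$$

A label of color $i$ is determined by at most $3R$ bilinear forms on $V\times V$, obtained by fixing one tensor factor to a basis vector of $W_i$. Its restriction to $U_i\cap U_j\cap U_l$ determines the restrictions of these forms to $W_j\times W_l$. Apply (4) to the first argument of the forms and then to the second, each time with $\ell\le3R^2$. For any set $A$ of at most $q^2$ labels of color $i$, this gives
$$\sum_{j,l}|A[U_i\cap U_j\cap U_l]|\ge(q-12N)^2|A|\ge(q^2-24Nq)|A|.$$
The first claim follows from (i) and (ii). It implies the second, since a coincidence on $U_i\cap U_j$ is a coincidence for all $q$ pairs $(j,l)$. ∎

## 4 Proof that the dictionary satisfies RNO

Define a matrix $B$ with a column for each label. It has a row $(\{i,j\},\psi)$ for each pair of distinct colors and each functional $\psi$ on $U_i\cap U_j$. For each $j\ne i$, a label $a$ of color $i$ has a nonzero entry in row $(\{i,j\},a|_{U_i\cap U_j})$. This entry is $+1$ if $i<j$ and $-1$ otherwise. Set
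$$M=\frac1{\sqrt q}\begin{pmatrix}\sqrt\nu\,\mathbf 1^\top\\ B\end{pmatrix}.$$
The size, construction time and column norms are as claimed in Proposition 1.5.

Suppose that $\phi$ has a unique satisfying assignment $x^*$. Then every variable occurs in a clause, so $J\ge N/3\ge t^2$. Let $P$ consist of the $q$ labels $x^*|_{U_i}$. Put $\delta=1/(50J^2)$. For large $t$,
$$2\rho\le\delta q,\qquad 40\rho^2/\delta^3\le N^{21}=t^{189},\qquad s\le\delta^3q^2/(8\rho^2).\tag{5}$$

**Lemma 4.1.** *Suppose we are given pairwise agreeing labels, one for each clause, whose colors are assigned to the respective clauses. Then all of them lie in $P$.*

*Proof.* Each variable lies in the domain of one of the labels. By agreement, the labels define an assignment. It satisfies every clause, so it is $x^*$.

Each $e_r$ lies in $W_j$ for one of the given colors $j$. The label of that color equals $x^*$ on $e_r\otimes V\otimes V$, $V\otimes e_r\otimes V$ and $V\otimes V\otimes e_r$, because these spaces are spanned by variables. Every $U_i$ is spanned by tensors that each lie in a space of this form. By agreement, each given label equals $x^*$ on its whole domain. ∎

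**Lemma 4.2.** *Let $T$ be a nonempty set of at most $q^2$ labels. Consider a graph on $T$ in which adjacent labels agree and no label has two neighbors of the same color. If the average degree exceeds $(1-3\delta)q$, then $|T\cap P|\ge t^2$.*

*Proof.* Order each color class of $T$ by Lemma 3.2. Write $a[j]$ for the neighbor of $a$ of color $j$, if there is one. Choose $a\in T$ and colors $j,l$ uniformly and independently, and let $i$ be the color of $a$. Consider
$$a'=a[j],\qquad a''=a[l],\qquad b=a'[l].$$
Each of the three maps sending $(a,j,l)$ to $(a',i,l)$, to $(a'',i,j)$ and to $(b,i,j)$ is injective where defined, because a path can be retraced from its colors.

The labels $a'$ and $a''$ are each undefined with probability less than $3\delta$. By injectivity of the first map, the same bound holds for the event that $a'$ is defined and $b$ is not.

When all three are defined, both $a''$ and $b$ coincide with $a$ on $U_i\cap U_j\cap U_l$. If they differ, the later of the two coincides there with an earlier label. By Lemma 3.2 and injectivity of the other two maps, this has probability at most $2\rho/q\le\delta$.

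Hence there is an $a$ such that $a[j]$ and $a[l]$ exist and agree for all but $10\delta q^2$ pairs $(j,l)$. For each clause, choose one of its colors uniformly and independently. The expected number of exceptional pairs of distinct chosen colors is at most $10\delta q^2(2J/q)^2<1$. Some choice therefore satisfies Lemma 4.1, and $|T\cap P|\ge J\ge t^2$. ∎

**Lemma 4.3.** *If $|T|\le s$ and $|T\cap P|<t^2$, then $\|M_Tz\|\ge\delta\|z\|/\sqrt8$ for all $z$.*

*Proof.* Order each color class of $T$ by Lemma 3.2. Call a nonzero entry of $B_T$ *repeated* if an earlier label of the same color has a nonzero entry in the same row. Each column has at most $\rho$ repeated entries.

Delete the rows with more than $h=\delta^2q/(8\rho)$ repeated entries. By (5), at most $\rho|T|/h\le\delta q$ rows are deleted. Write the remaining matrix as $B'+B''$, where $B''$ holds the repeated entries. The absolute column and row sums of $B''$ are at most $\rho$ and $h$, so
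$$\|B''\|\le\sqrt{\rho h}=\delta\sqrt{q/8}.$$

Every column of $B'$ has at least $q-1-\rho-\delta q\ge(1-2\delta)q$ nonzero entries. Every row has at most two, and if it has two, their signs are opposite. Join two labels when they share a row of $B'$. Lemma 4.2 applies to the subgraph induced on any nonempty $T'\subseteq T$, so its average degree is at most $(1-3\delta)q$. Hence at least $\delta q|T'|$ rows have exactly one nonzero entry in $T'$.

Write the value at $z$ of each nonzero row as $\pm(z_a-z_b)$, with $z_b=0$ for a row with one entry. Integrate the last bound over the level sets $T'=\{a:z_a^2>u\}$, $u>0$, and apply Cauchy–Schwarz:
$$\delta q\|z\|^2\le\sum_{\text{rows}}|z_a^2-z_b^2|\le\|B'z\|\Big(\sum_{\text{rows}}(z_a+z_b)^2\Big)^{1/2}\le\|B'z\|\sqrt{2q}\,\|z\|.$$
Thus $\|B_Tz\|\ge\|B'z\|-\|B''z\|\ge\delta\sqrt{q/8}\,\|z\|$. ∎

*Proof of Proposition 1.5.* The matrix $B_P$ is a signed incidence matrix of the complete graph, with additional zero rows. So $B_P\mathbf 1=0$ and $B_P^\top B_P=qI-\mathbf 1\mathbf 1^\top$. This proves (a).

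Let $\Pi$ be the orthogonal projection onto the span of $M_P$. This span is the orthogonal sum of $\mathbb Re_0$ and the span of $B_P$. For $a\notin P$, apply Lemma 3.2 to $a$ and the label in $P$ of the same color. It shows that $B_a$ shares at most $\rho$ rows with $B_P$, so $\|B_P^\top B_a\|\le2\rho$. All nonzero singular values of $B_P$ equal $\sqrt q$, and therefore
$$\|\Pi M_a\|^2\le\frac\nu q+\frac{4\rho^2}{q^2}\le\frac{5\rho^2\nu}q.$$
If $T\cap P=\emptyset$ and $|T|\le s$, then Lemma 4.3 and (5) give
$$\|\Pi M_Tz\|\le\rho\sqrt{5\nu|T|/q}\,\|z\|\le\sqrt{|T|/s}\,\|M_Tz\|.$$
This proves (b), which is trivial for $|T|>s$. Part (c) follows in the same way from Lemma 4.3 and $|\langle e_0,M_Tz\rangle|\le\sqrt{\nu|T|/q}\,\|z\|$.

Finally, any $t^2$ of the $U_i$ span $V^{\otimes3}$. So $x^*$ is the unique linear extension of any $t^2$ labels in $P$, which proves (d). ∎

## 5 Proof that RNO yields partially-rotated designs

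Let $k=3q$, and let $\lambda,n$ be as in Theorem 1.3 with $C$ large. Note that (2) forces $\lambda\le1/16$. Take three disjoint blocks of $n_1=\lfloor n/3\rfloor$ coordinates in $\mathbb R^n$. A *sign vector* in a block has independent uniform entries $\pm n_1^{-1/2}$ there and zeros elsewhere.

Let $G$ map into the first block and have independent $N(0,1/n_1)$ entries. With $\nu$ specified below, put
$$f_a=\frac{GM_a}{\|GM_a\|},\qquad y=\sqrt n\,\frac{Ge_0}{\|Ge_0\|}.$$
We define the columns of $X/\sqrt n$ in one of two ways.

**Padding, if $\lambda\ge D^{-20}$.** Set $\nu=\max\{16\lambda,1/q\}$, $L=1$ and $d=D^7$. Place the vectors $f_a$ at distinct uniformly random positions. Fill the other positions with independent sign vectors in the second block.

**Locking, if $\lambda<D^{-20}$.** Set $\nu=1/q$, $L=\frac1{16}\log(1/\lambda)$ and $\eta=\lambda^{1/4}$. For each label $a$, independently draw a uniform angle $\theta_a$ and sign vectors $g_a,g'_a$ in the second and third blocks. The label receives the three unit columns
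$$g_a,\qquad g'_a,\qquad\eta f_a-\sqrt{1-\eta^2}\,(g_a\cos\theta_a+g'_a\sin\theta_a).$$

Neither construction needs to know $P$. In both cases
$$L\ge1\qquad\text{and}\qquad n\le Ls.\tag{6}$$
For padding this follows from (2), since $s=\min\{q/(16\lambda),q^2\}/t^{189}$ and $\log(e/\lambda)=O(t^8)$. For locking it follows from (2) and $s=q^2/t^{189}$.

Let $F$ have columns $f_a$, and let $Y$ have the sign vectors as columns. Every $\zeta\in\mathbb R^d$ gives an orthogonal decomposition
$$X\zeta/\sqrt n=Fz+Ym.\tag{7}$$
For padding, $z$ and $m$ are the two parts of $\zeta$. For locking,
$$z_a=\eta\zeta_{a3},\qquad m_a=(\zeta_{a1},\zeta_{a2})-\sqrt{1-\eta^2}\,\zeta_{a3}(\cos\theta_a,\sin\theta_a).$$

Let $S$ be the set of columns belonging to labels in $P$. Let $\omega$ record their positions, the matrix $GM_P$, and the angles and sign vectors of these labels. Call $\omega$ *good* if the following hold:

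* $G$ changes lengths in the span of $M_P$ by a factor of at most $2$.
* In the locking case, the recorded sign vectors have smallest singular value at least $1/2$, and no recorded angle is a multiple of $\pi/2$.

By Appendix A, $\omega$ is good with probability $1-o(1)$.

**Proposition 5.1.** *Conditioned on any good $\omega$, there is a fixed $\beta$ with support $S$ such that $y=X\beta$ and $\|\beta\|_\infty\le8\|\beta\|/\sqrt q$. The pair $(\beta,X)$ is an $(n,d,k,\lambda,c)$-instance for an absolute constant $c>0$.*

We first show that a fixed vector makes substantial use of few dictionary columns.

**Lemma 5.2.** *Condition on $\omega$ and fix $\zeta$ supported on $S^c$. There is a random set $T$ of labels, disjoint from $P$ and determined by the positions and angles, such that in (7)*
$$\|z_{T^c}\|_1\le\|m\|/n,\qquad\text{and}\qquad\mathbb P(|T|\ge j)\le e^{-Lj}\ \text{ for all integers }j\ge1.$$

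*Proof.* For padding, let $H$ consist of $D^5$ positions in $S^c$ where $|\zeta|$ is largest, and let $\mu$ be the smallest value of $|\zeta|$ on $H$. Let $T$ be the set of labels placed in $H$. Then
$$\mathbb P(|T|\ge j)\le\big(D^6/(d-q)\big)^j\le e^{-j}.$$
Also $\|z_{T^c}\|_1\le D\mu$ and $\|m\|\ge\sqrt{D^5-D}\,\mu\ge D^2\mu$. This suffices because $n\le s\le D$.

For locking, put $\tau=\lambda^{1/8}$ and $T=\{a:\|m_a\|<\tau|\zeta_{a3}|\}$. The event $a\in T$ requires $(\cos\theta_a,\sin\theta_a)$ to lie in a fixed disc of radius $2\tau$, which has probability at most $2\tau$. By independence and $\lambda<D^{-20}$,
$$\mathbb P(|T|\ge j)\le(2D\tau)^j\le\lambda^{j/16}=e^{-Lj}.$$
Outside $T$ we have $|z_a|\le(\eta/\tau)\|m_a\|=\tau\|m_a\|$. Hence
$$\|z_{T^c}\|_1\le\tau\sqrt D\,\|m\|\le\lambda^{1/16}\|m\|/\sqrt D.$$
This suffices because $n\le k^2\log(e/\lambda)\le\sqrt D\,\lambda^{-1/16}$. ∎

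*Proof of Proposition 5.1.*

**The secret.** By Proposition 1.5(a),
$$\frac y{\sqrt n}=\sum_{a\in P}b_af_a,\qquad b_a=\frac{\|GM_a\|}{\sqrt{\nu q}\,\|Ge_0\|}.$$
These coefficients are determined by $\omega$ and lie within a factor $8$ of each other. For padding they are the nonzero entries of $\beta$. For locking, label $a$ receives the entries
$$\frac{b_a}\eta\big(\sqrt{1-\eta^2}\cos\theta_a,\ \sqrt{1-\eta^2}\sin\theta_a,\ 1\big).$$
In both cases the bound on $\|\beta\|_\infty$ follows.

**The eigenvalue.** Proposition 1.5(a) and goodness give $\|F_Pz\|^2\ge\nu\|z\|^2/16$, which settles the padding case. For locking, $\|\zeta_a\|^2\le2\|m_a\|^2+3\zeta_{a3}^2$. So every $\zeta$ supported on $S$ satisfies
$$\frac1n\|X\zeta\|^2\ge\frac{\nu\eta^2}{16}\sum_a\zeta_{a3}^2+\frac14\|m\|^2\ge\frac{\sqrt\lambda}{48q}\|\zeta\|^2\ge\lambda\|\zeta\|^2.$$

**Partial rotation.** The matrix $X_S$ is determined by $\omega$. Fix a unit vector $u$ in its span, a vector $\zeta$ supported on $S^c$, and $\epsilon\in[1/n,0.01]$. By Lemma 5.2 and (6), except with probability $e^{-\epsilon^2n_1}$,
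$$|T|\le\epsilon^2\min\{s,n_1\}.$$
Condition on positions and angles for which this holds. Now $T$, $z$ and $m$ are fixed. The sign vectors outside $S$, and the restriction of $G$ to the orthogonal complement of the span of $M_P$, still have their original distributions.

Apply Fact A.1 to the span of $(I-\Pi)M_T$, and Fact A.2 to each block of $Ym$. Outside an event of probability $O(e^{-\Omega(\epsilon^2n)})$, the conclusion of Fact A.1 holds and
$$\|Ym\|\ge\|m\|/2,\qquad|\langle u,Ym\rangle|\le\epsilon\|m\|.$$
A unit vector $x$ in the span of $M_T$ has $\|\Pi x\|\le\epsilon$ by Proposition 1.5(b), and hence $\|G\Pi x\|\le2\epsilon$. It follows that
$$|\langle u,Gx\rangle|\le4\epsilon,\qquad\|Gx\|\ge(1-2\epsilon)(1-\epsilon)-2\epsilon\ge0.8.$$
Since $Fz_T$ lies in the span of $GM_T$, we get $|\langle u,Fz_T\rangle|\le5\epsilon\|Fz_T\|$.

Put $\ell=\|X\zeta\|/\sqrt n$. By (7), $\|m\|\le2\ell$. Thus $\|Fz_{T^c}\|\le\|z_{T^c}\|_1\le2\epsilon\ell$, and so $\|Fz_T\|\le2\ell$. Adding the three contributions gives
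$$|\langle u,X\zeta\rangle|/\sqrt n\le(10+2+2)\,\epsilon\ell.$$

We have shown that $\mathbb P(\operatorname{corr}(u,X\zeta)>14\epsilon)\le16e^{-c_1\epsilon^2n}$ for an absolute constant $c_1>0$. After decreasing $c_1$, this holds for all $\epsilon>0$. It is trivial for $\epsilon<1/n$, and for $\epsilon>0.01$ it follows from monotonicity and $\operatorname{corr}\le1$. Finally, $\min\{1,16e^{-x}\}\le2e^{-x/4}$, which gives Definition 1.1. ∎

## 6 Proof of main result

**Fact 6.1** ([CIKP08]). *Under rETH, no randomized algorithm running in time $2^{o(N)}$ finds, with probability bounded away from zero, the satisfying assignment of every uniquely satisfiable 3-CNF on $N$ variables.*

*Proof of Theorem 1.3.* Run the given algorithm on the input $(X,y)$ of Section 5. Let $I$ index the $k^2$ nonzero entries of $\hat\beta$ of largest magnitude, or all of them if there are fewer. Let $T$ be the set of labels with a column in $I$. Call the run *revealing* if $|T\cap P|\ge t^2$.

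**Revealing runs are rare.** Suppose that for all large $t$ some allowed pair $(\lambda,n)$ makes the run revealing with probability at least $0.05$, for every uniquely satisfiable $\phi$. We can then solve $\phi$ as follows. Try all $k^{O(\log k)}$ allowed pairs. For each, sample the rounded input to within total variation $o(1)$ and run the algorithm. Apply Proposition 1.5(d) to each of the $2^{O(t^3)}$ subsets of $T$ of size $t^2$, and test the resulting assignments.

This succeeds with probability $0.05-o(1)$ and takes time $2^{O(t^8)}=2^{O(N^{8/9})}$. Other input lengths can be padded with variables fixed by unit clauses. This contradicts Fact 6.1.

Hence, for infinitely many $t$, every allowed $(\lambda,n)$ has a uniquely satisfiable $\phi$ whose run is revealing with probability less than $0.05$. Fix such a $\phi$.

**Choosing the instance.** Put $s_1=\min\{n,k^2\}/\log^Ck$. In both constructions, $k\le s_1=o(s)$ and $s_1t^8=o(n)$. By Appendix A and a union bound, the following hold with probability $1-o(1)$:

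* For every set $T'$ of at most $2s_1$ labels, $G$ preserves squared lengths in the span of $e_0$ and $M_{T'}$ up to a factor $1\pm0.01$.
* Any $4k$ of the sign vectors are linearly independent.

By averaging, there is a good $\omega$ conditioned on which, with probability at least $0.9$, both hold and the run is not revealing. Take the instance that Proposition 5.1 gives for this $\omega$. It has $d\le D^7$ and $\|X\beta\|^2=n$. We verify the three items on the event just described.

**Item 1.** We have $|I\cap S|<3t^2$, and the entries of $\hat\beta$ outside $I$ have magnitude at most $\|\hat\beta\|/k$. Therefore
$$|\langle\hat\beta,\beta\rangle|\le\|\hat\beta\|\big(\sqrt3\,t\,\|\beta\|_\infty+\|\beta\|_1/k\big)\le O(t/\sqrt k)\,\|\hat\beta\|\|\beta\|.$$

**Item 2.** If $\hat\beta$ is $s_1$-sparse, then $I$ is its support. So $X\hat\beta/\sqrt n=Gx+Ym$ for some $x$ in the span of $M_T$. Proposition 1.5(c) gives $\operatorname{corr}(e_0,x)\le0.01$, and hence $\operatorname{corr}(Ge_0,Gx)\le0.03$. The vector $Ym$ is orthogonal to both $Ge_0$ and $Gx$. Thus $\operatorname{corr}(y,X\hat\beta)\le0.03$, and $\|X\hat\beta-y\|^2\ge0.99n$.

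**Item 3.** Since $2k<s$, Proposition 1.5(a)–(c) shows that any $2k$ columns of $M$ are linearly independent. The same then holds for $F$. If $\zeta$ is $2k$-sparse and $X\zeta=0$, then (7) gives $Fz=0$ and $Ym=0$, where $z$ is $2k$-sparse and $m$ is $4k$-sparse. So $z=0$ and $m=0$, which forces $\zeta=0$. ∎

## 7 Proof of the upper bound

We describe the algorithm in real arithmetic. Its thresholds can be moved by small constant factors, and the Gram matrices it inverts have condition number $O(k/\lambda)$, so polynomially many bits suffice.

*Proof of Theorem 1.4.* We may assume $k\le d$. Call $A\subseteq[d]$ *admissible* if $1\le|A|\le k$ and $\lambda_A(X)\ge\lambda$. We claim that, with probability at least $1-1/d$, all admissible $A\subseteq S$ and $A'\subseteq S^c$ satisfy
$$\operatorname{corr}(X_A,X_{A'})\le\frac{\sqrt{|A|+|A'|}}{20k}.\tag{8}$$

Put $\xi=\sqrt{\lambda/k}/8$. For each $A$, fix a deterministic $\xi$-net of the unit sphere of $\mathbb R^A$ with at most $(3/\xi)^{|A|}$ points. If $A$ is admissible, the singular values of $X_A$ lie in $[\sqrt{\lambda n},\sqrt{kn}]$. The normalized images of the net points then form a $1/4$-net of the unit sphere in the span of $X_A$. So the left side of (8) is at most twice the largest correlation between images of net points. By Definition 1.1, the claim fails with probability at most
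$$\sum_{j\ge2}(3d/\xi)^j\cdot2e^{-cjn/(1600k^2)}\le1/d.$$

**Clustering.** Start with singleton blocks. While two blocks violate (8), merge them, and discard the union if it is not admissible. By the claim, no merge joins $S$ to $S^c$. Every nonempty subset of $S$ is admissible, so at termination $S$ is a union of surviving blocks.

Replace each surviving $X_A$ by an orthonormal basis $Q_A$ of its span, and concatenate these into $Q$. All pairs of surviving blocks satisfy (8). For any union $H$ of blocks with $|H|\le3k$, summing over distinct blocks in $H$ gives
$$\|Q_H^\top Q_H-I\|\le\Big(\sum_{A\ne A'}\|Q_A^\top Q_{A'}\|^2\Big)^{1/2}\le\frac{\sqrt{2\cdot3k\cdot3k}}{20k}\le\frac14.\tag{9}$$

**Thresholding.** Write $X\beta=Qv^*$. Let $\mathcal V$ be the set of vectors supported on a union of blocks of total size at most $k$, so that $v^*\in\mathcal V$. Projecting onto $\mathcal V$ is a knapsack problem with integer capacity $k$, which takes polynomial time.

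Start from $v^0=0$, and let $v^{j+1}$ be the projection of $p=v^j+Q^\top(y-Qv^j)$ onto $\mathcal V$. Let $H$ be the union of the blocks used by $v^j$, $v^{j+1}$ and $v^*$. Then $\|v^{j+1}-p_H\|\le\|v^*-p_H\|$, so (9) gives
$$\|v^{j+1}-v^*\|\le2\|p_H-v^*\|\le\tfrac12\|v^j-v^*\|+2\sqrt{3k}\,\|Q^\top w\|_\infty.$$

The matrix $Q$ depends only on $X$. Thus $\|Q^\top w\|_\infty\le2\sigma\sqrt{\log d}$ with probability at least $1-2/d$. On this event, (9) also gives $\|v^*\|\le2\|y\|+O(\sigma\sqrt{k\log d})$. After $\lceil\log_2(2+\|y\|/\sigma)\rceil$ steps we therefore reach $\hat v\in\mathcal V$ with $\|\hat v-v^*\|^2=O(\sigma^2k\log d)$.

Define $\hat\beta$ by $X_A\hat\beta_A=Q_A\hat v_A$ on each surviving block, and by zero elsewhere. It is $k$-sparse. The prediction bound follows from (9). Admissibility gives $\lambda n\|\hat\beta-\beta\|^2\le\|\hat v-v^*\|^2$, which proves the second bound. ∎

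**Remark 7.1.** Suppose the Gram matrices of $X_S$ and $X_{S^c}$ are deterministic, as they are for a Haar rotation of a fixed matrix. Then we can choose deterministic $1/4$-nets of size $9^{|A|}$ directly in the norms $\|X_A\alpha\|$. The same proof works for $n\ge Ck^2\log(2d)$ and every $\lambda>0$.

## A Concentration bounds

Both facts are standard; see [FR13, Chapters 7–9].

**Fact A.1.** *Let $G$ have $n_1$ rows and independent $N(0,1/n_1)$ entries. Fix a vector $u$ with $\|u\|\le1$ and a subspace of dimension at most $\epsilon^2n_1$. Except with probability $3e^{-\epsilon^2n_1/2}$, every unit vector $x$ in the subspace satisfies $|\|Gx\|-1|\le2\epsilon$ and $|\langle u,Gx\rangle|\le2\epsilon$.*

**Fact A.2.** *Let $Y\in\mathbb R^{n_1\times p}$ have independent uniform entries $\pm n_1^{-1/2}$, and fix vectors $u,m$. For an absolute constant $c_2>0$:*

* *$|\langle u,Ym\rangle|\le\epsilon\|u\|\|m\|$ except with probability $2e^{-\epsilon^2n_1/2}$.*
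* *$\|Ym\|\ge\|m\|/2$ except with probability $2e^{-c_2n_1}$. If $r\log(ep)\le c_2n_1$, this holds for all $r$-sparse $m$ simultaneously, with the same probability bound.*

## B Counterexample to RNO under partial rotation alone

**Proposition B.1.** *For every $n\ge6$ there is a random $X\in\mathbb R^{n\times4}$ that is $(0.01,1)$-partially-rotated with respect to $\{1\}$, in the sense of [Buh25], but violates $(3,\{1\},\epsilon)$-RNO for every $\epsilon<1$.*

*Proof.* Let $\eta=e^{-2n}$ and let $\theta$ be a uniform angle. Take the columns of $X/\sqrt n$ to be
$$e_1,\quad e_2,\quad e_3,\quad\eta e_1-\sqrt{1-\eta^2}\,(e_2\cos\theta+e_3\sin\theta).$$
The first column lies in the span of the other three, so RNO fails. A fixed combination of those three has correlation above $0.01$ with $e_1$ only if $(\cos\theta,\sin\theta)$ lies in a fixed disc of radius $200\eta$. This has probability at most $200\eta\le e^{-n}$. ∎

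The proof of [Buh25, Lemma 1.11] chooses its nets in bases that depend on $X$, so the resulting coefficient vectors are not fixed. The main theorem there, and hence (1), can be recovered by using partial rotation only on the vectors that its sparsification step produces.

Indeed, let $X$ be $(0.01,c)$-partially-rotated with respect to $S$, with columns of norm $\sqrt n$. Put $r=\lfloor cn/(4\log(2d+1))\rfloor$. There are at most $(2d+1)^r$ integer vectors of $\ell_1$-norm at most $r$. With probability at least $1-e^{-cn/2}$, all pairs of such vectors $\alpha,\zeta$ satisfy $\operatorname{corr}(X_S\alpha,X_{S^c}\zeta)\le0.01$.

Maurey's empirical method replaces any $x$ by a multiple of such a vector, changing $Xx$ by at most $\sqrt{n/r}\,\|x\|_1$. Applying it to $z_S$ and $z_{S^c}$ gives, for every $z$,
$$\|Xz\|\ge0.99\|X_Sz_S\|-2\sqrt{n/r}\,\|z\|_1.$$
Let $S'\subseteq S$, and let $\gamma$ be the restricted eigenvalue constant of $X_S$ with respect to $S'$. If $\|z_{(S')^c}\|_1\le\|z_{S'}\|_1$, the right side is at least
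$$\big(0.99\sqrt\gamma-4\sqrt{|S'|/r}\big)\sqrt n\,\|z_{S'}\|.$$
For $r\ge10^4|S'|/\gamma$, the restricted eigenvalue constant of $X$ with respect to $S'$ is therefore at least $0.9\gamma$. This is the conclusion of [Buh25, Theorem 1.5].
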